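# Order Independence of Mixed Weak Dominance on Finite Strict Domains: an Arithmetic Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a finite set of payoff vectors that every player ranks strictly. In all finite games with payoffs from this set, iterated weak dominance by pure strategies is known to be order independent up to payoff equivalence and renaming. We determine the sets for which the same holds for weak dominance by mixed strategies. It fails exactly when some indifference probabilities of one player, not all shared by the other players, satisfy a rational polynomial equation with positive gradient. Thus three non-collinear vectors guarantee order independence iff every player's indifference probability is transcendental. On every set where it fails, finding a smallest final game is NP-hard. For linear utilities over a finite set of rational outcomes, such as lotteries, all game forms are generically order independent iff the outcomes are affinely independent or collinear.

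## 1 Introduction

### 1.1 Preliminaries

We use the notation of Apt [2004]. All games $G=(S_1,\dots,S_n,p_1,\dots,p_n)$ are finite and have $n\ge 2$ players. We write $p=(p_1,\dots,p_n)$ and extend it to mixed strategies by taking expectations. A **restriction** of $G$ arises by shrinking the sets $S_i$ to non-empty subsets. We write $G\sim G'$ if the two games differ only in the names of the strategies.

Let $s$ be a pure and $m$ a mixed strategy of player $i$. Then $s$ is

- **very weakly dominated** by $m$ (the relation $VWM$) if $p_i(s,w)\le p_i(m,w)$ for all $w\in S_{-i}$,
- **weakly dominated** by $m$ (the relation $WM$) if moreover one of these inequalities is strict,
- **payoff equivalent** to $m$ (the relation $PEM$) if $p(s,w)=p(m,w)$ for all $w\in S_{-i}$.

For such a relation $R$, we write $G\Rightarrow_R G'$ if $G'$ is a proper restriction of $G$ and every removed strategy is $R$-dominated in $G$ by a mixed strategy of $G'$. A **normal form** of $G$ is a game that is reachable from $G$ by such steps and admits no further step. Unless we say otherwise, $R=WM\cup PEM$. A game is **order independent** if each of its restrictions has a unique normal form up to $\sim$.

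A game satisfies **transference of decisionmaker indifference** (TDI) if $p_i(s,w)=p_i(t,w)$ implies $p(s,w)=p(t,w)$, for all $i$, all $s,t\in S_i$ and all $w\in S_{-i}$.

A **domain** is a finite non-empty set $\Omega\subseteq\mathbb R^n$. A game is **over** $\Omega$ if all its payoff vectors lie in $\Omega$. We call $\Omega$ **strict** if any two of its elements differ in every coordinate. This is the case iff all games over $\Omega$ satisfy TDI. We call $\Omega$ **order independent** if all games over it are.

A **triple** of player $i$ is a sequence $\tau=(a,b,c)$ of elements of $\Omega$ with $a_i<b_i<c_i$. Its **indifference probability** is
$$\theta_\tau:=\frac{b_i-a_i}{c_i-a_i}\in(0,1).$$
Player $i$ is indifferent between $b$ and the lottery that gives $c$ with probability $\theta_\tau$ and $a$ otherwise. The triple is **disputed** if some other player is not, that is, if $a,b,c$ are not collinear.

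Finally, an **increasing relation** of player $i$ consists of distinct triples $\tau_1,\dots,\tau_r$ of this player, at least one of them disputed, and a polynomial $P\in\mathbb Q[X_1,\dots,X_r]$ such that at $\theta=(\theta_{\tau_1},\dots,\theta_{\tau_r})$
$$P(\theta)=0\qquad\text{and}\qquad \frac{\partial P}{\partial X_j}(\theta)>0\quad\text{for all } j\in[1..r].$$

### 1.2 Background

The following results are closest to ours.

- Gretlein [1983] studied elimination by pure strategies when the players rank the outcomes strictly.

- Marx and Swinkels [1997, 2000] proved that under TDI weak dominance by pure strategies is order independent up to payoff equivalence and renaming. For mixed strategies they introduced a stronger condition, TDI\*. To our knowledge, the observation that such a condition holds for generic, otherwise unconstrained, utilities also goes back to them.

- Apt [2004] derived both order independence results from Newman's Lemma (Corollary 11.4 and Theorem 13.4 there). For the mixed case he listed three sufficient conditions: TDIM, TDIM$^+$ and TDI\*.

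- Østerdal [2005] gave another proof for the pure case. Apt [2011] and Luo, Qian and Qu [2020] provided general sufficient conditions for order independence of elimination procedures.

- Conitzer and Sandholm [2005] showed that in unrestricted games eliminability and solvability by iterated weak dominance are NP-complete, also for mixed dominance. Brandt, Brill, Fischer and Harrenstein [2011] showed that reachability of a prescribed restriction is NP-complete in constant-sum games.

### 1.3 Motivation

For pure strategies every strict domain guarantees order independence. For mixed strategies the conditions in Apt [2004] cover far fewer domains. Indeed, let $(a,b,c)$ be a disputed triple of player 1, and consider the game with the rows $(a,c)$, $(b,a)$ and $(c,c)$. It violates all three conditions as formulated there. So these conditions hold throughout a strict domain only if the domain is collinear.

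We ask how far the theorem for mixed strategies extends beyond this case. The answer is the following.

> A strict domain is order independent iff no player has an increasing relation.

For example, let $\alpha,\beta\in(0,1)$ be distinct. The domain $\{(0,0),(\alpha,\beta),(1,1)\}$ is order independent iff both $\alpha$ and $\beta$ are transcendental.

The main construction turns an arbitrary increasing relation into a game with two non-equivalent normal forms. It also shows that on each strict domain that is not order independent, minimizing the size of the normal form is NP-hard.

The failure is not confined to exceptional utilities. When the outcomes are lotteries, or bundles that are valued additively, an increasing relation can hold on an open set of utilities. We determine all finite sets of rational outcomes for which this happens. We also give one game form over three alternatives in which, for almost all utilities, the order is irrelevant for pure weak dominance and relevant for mixed weak dominance. A comparable breakdown of a generic property in game forms, namely finiteness of the set of equilibrium outcome distributions, was found by Govindan and McLennan [2001].

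### 1.4 Organization of the paper

Section 2 collects the algebraic tools. Section 3 treats very weak dominance, and Section 4 uses it to obtain a sufficient condition for order independence. Sections 5 and 6 contain the construction showing that this condition is necessary. We apply the resulting characterization to specific domains in Section 7 and to generic utilities in Section 8. Section 9 gives a summary.

## 2 Derivations

A **derivation** is a map $D:\mathbb R\to\mathbb R$ with $D(x+y)=D(x)+D(y)$ and $D(xy)=xD(y)+yD(x)$. Derivations form a real vector space. They vanish on $\mathbb Q$ and are $\mathbb Q$-linear. We use them as additive invariants, in the spirit of Dehn [1903]. Informally, a derivation perturbs the payoffs while respecting all algebraic relations among them.

If the reals $a,b,c,\theta$ satisfy $b=(1-\theta)a+\theta c$, then the product rule gives
$$D(b)-(1-\theta)D(a)-\theta D(c)=(c-a)D(\theta). \tag{1}$$

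We need two classical results. For the first, see Zariski and Samuel [1958, Chapter II, §17], which yields the derivation on $\mathbb Q(\theta)$, and Kuczma [2009, Chapter 14] for its extension to $\mathbb R$. The second is a form of Farkas' Lemma, see Tucker [1956].

**Lemma 2.1 (Extension).** *Let $\theta,\delta\in\mathbb R^r$. A derivation $D$ with $D(\theta_j)=\delta_j$ for all $j$ exists iff $\delta\cdot\nabla P(\theta)=0$ for every $P\in\mathbb Q[X_1,\dots,X_r]$ with $P(\theta)=0$.* □

**Lemma 2.2 (Alternative).** *Let $V$ be a linear subspace of $\mathbb R^N$ and let $k\in[1..N]$. Then $V$ or $V^\perp$ contains a non-negative vector whose $k$th coordinate is positive.* □

The next observation is an algebraic version of the formula of Mills [1956] for the derivative of the value of a matrix game. We apply $D$ to vectors and matrices entrywise.

**Note 2.3 (Balance).** *Let $M$ be a real matrix and let $m,\mu$ be vectors with $mM=0$ and $M\mu=0$. Then $m\,D(M)\,\mu=0$ for every derivation $D$.*

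**Proof.** We have $0=D(mM\mu)=D(m)M\mu+mD(M)\mu+mMD(\mu)$. The first and the last summand vanish. □

Given a domain, call $D$ **separating** for player $i$ if $D(\theta_\tau)\ge0$ for all triples $\tau$ of this player, with strict inequality for the disputed ones.

**Lemma 2.4 (Separation).** *A player who has no increasing relation has a separating derivation.*

**Proof.** Let $V$ be the space of all vectors $(D(\theta_\tau))_\tau$, where $\tau$ ranges over the triples of the player. Suppose that for each disputed triple $\sigma$ the space $V$ contains a non-negative vector that is positive at $\sigma$. Then the sum of the corresponding derivations is separating.

Otherwise, by the Alternative Lemma 2.2, some non-negative $\lambda\in V^\perp$ is positive at a disputed triple. Let $\tau_1,\dots,\tau_r$ be the support of $\lambda$, and let $\theta$ list the indifference probabilities of these triples. View $\lambda$ as a positive vector in $\mathbb R^r$.

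Let $Y$ be the real span of the gradients at $\theta$ of the rational polynomials that vanish at $\theta$. By the Extension Lemma 2.1 the projection of $V$ on our $r$ coordinates equals $Y^\perp$. Hence $\lambda\in Y$, say $\lambda=\sum_k\gamma_k\nabla P_k(\theta)$ with $P_k(\theta)=0$. For rationals $\gamma'_k$ close enough to $\gamma_k$, the polynomial $\sum_k\gamma_k'P_k$ vanishes at $\theta$ and has a positive gradient there. So the player has an increasing relation. □

## 3 Very Weak Dominance

We first show that TDI suffices for very weak dominance by mixed strategies. The argument follows the proof of Lemma 9.1 in Apt [2004].

It relies on the $\sim$-Newman Lemma (Huet [1980]; Apt [2004, Lemma 7.1]). This lemma states that a relation $\to$ has unique normal forms up to $\sim$ provided that

- there is no infinite $\to$ sequence,
- $G\sim H$ and $G\to G'$ imply $H\to H'$ for some $H'\sim G'$,
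- whenever $G\to G'$ and $G\to G''$, the games $G'$ and $G''$ reduce in zero or more steps to $\sim$-equivalent games.

**Theorem 3.1 (Very Weak Elimination).** *A game that satisfies TDI has a unique $\Rightarrow_{VWM}$-normal form up to $\sim$.*

**Proof.** TDI is inherited by restrictions. Very weak dominance is inherited by the restrictions that contain the strategies involved. So each $\Rightarrow_{VWM}$ step splits into steps that remove a single strategy, and it suffices to consider these. The first two conditions above are clear.

For the third, suppose that $G'$ arises from $G$ by removing $s$, and $G''$ by removing $t\ne s$. If $s$ and $t$ belong to different players, then each can still be removed after the other.

Suppose that both belong to player $i$, and write $\le$ for very weak dominance. For some $\alpha,\beta\in[0,1]$
$$s\le\alpha t+(1-\alpha)m_1,\qquad t\le\beta s+(1-\beta)m_2,$$
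where the supports of $m_1$ and $m_2$ avoid $s$ and $t$, and terms with coefficient $0$ are omitted. If $\alpha\beta<1$, then substitution gives
$$s\le\frac{(1-\alpha)m_1+\alpha(1-\beta)m_2}{1-\alpha\beta}.$$
So $s$ can be removed after $t$, and symmetrically $t$ after $s$.

If $\alpha=\beta=1$, then $s$ and $t$ always give player $i$ the same payoff. By TDI they are payoff equivalent, so $G'\sim G''$. □

## 4 Order Independent Domains

Fix a strict domain $\Omega$. A separating derivation detects every indifference of a player that the other players do not share.

**Lemma 4.1 (Lottery).** *Let $D$ be separating for player $i$. Let $b\in\Omega$, and let $\pi$ be a probability distribution on $\Omega$ with $\sum_x\pi(x)x_i=b_i$. Then*
$$\gamma(\pi):=D(b_i)-\sum_x\pi(x)D(x_i)\ge0,$$
*and $\gamma(\pi)=0$ implies $\sum_x\pi(x)x=b$.*

**Proof.** These distributions form a polytope, the intersection of a simplex with a hyperplane. Both $\gamma(\pi)$ and $\sum_x\pi(x)x$ are affine in $\pi$, so it suffices to check the claims at the vertices.

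By strictness, each vertex is either the point mass at $b$, or the lottery with weights $1-\theta_\tau$ and $\theta_\tau$ on $a$ and $c$ for a triple $\tau=(a,b,c)$. The first case is trivial. In the second, $\gamma(\pi)=(c_i-a_i)D(\theta_\tau)\ge0$ by (1). If this number is $0$, then $\tau$ is not disputed, so $(1-\theta_\tau)a+\theta_\tau c=b$. □

**Lemma 4.2 (Redundance).** *Suppose that player $i$ has a separating derivation. In a game over $\Omega$, let $s\in S_i$ be very weakly dominated by $m$. Then $s$ is payoff equivalent to $m$, or $s$ is weakly dominated by a mixed strategy whose support is contained in that of $m$.*

**Proof.** Let $T$ be the support of $m$. Put $M_{tw}:=p_i(t,w)-p_i(s,w)$ for $t\in T$ and $w\in S_{-i}$. Assume that no mixture over $T$ weakly dominates $s$. Then $mM=0$.

No vector $xM$ with $x\in\mathbb R^T$ is non-negative and non-zero. Otherwise, for small $\varepsilon>0$, the normalization of $m+\varepsilon x$ would weakly dominate $s$. Apply the Alternative Lemma 2.2 to the row space of $M$, once for each coordinate, and add the resulting vectors. This gives a vector $\mu$ with all entries positive and $M\mu=0$.

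Let $D$ be separating for player $i$. By the Balance Note 2.3
$$\sum_w\mu_w\Big(D(p_i(s,w))-\sum_{t\in T}m(t)D(p_i(t,w))\Big)=0 .$$
Since $mM=0$, the Lottery Lemma 4.1 applies to each bracket, with $b=p(s,w)$. So all brackets are non-negative, and hence all are zero. By the same lemma $p(m,w)=p(s,w)$ for all $w$. □

**Theorem 4.3 (Sufficiency).** *A strict domain in which every player has a separating derivation is order independent.*

**Proof.** By the Redundance Lemma 4.2 the relations $\Rightarrow_{WM\cup PEM}$ and $\Rightarrow_{VWM}$ coincide on the games over this domain. These games satisfy TDI, so the Very Weak Elimination Theorem 3.1 applies. □

## 5 From Increasing Relations to Seeds

For the converse we first build a matrix for which the conclusion of the Redundance Lemma 4.2 fails.

A **seed** of player $i$ is a finite matrix with entries in $\Omega$. It has a set $C$ of columns, a distinguished row $s$ and a set $T$ of other rows. We write $t(w)$ for the entry in row $t$ and column $w$, and require the following.

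- **(S1)** There are positive weights $\mu_w$ with $\sum_w\mu_w\,t(w)_i=\sum_w\mu_w\,s(w)_i$ for all $t\in T$.
- **(S2)** There is a distribution $m$ on $T$ with $\sum_t m(t)\,t(w)_i=s(w)_i$ for all $w\in C$.
- **(S3)** There is no distribution $m'$ on $T$ with $\sum_t m'(t)\,t(w)=s(w)$ for all $w\in C$.

For an illustration, let $(a,b,c)$ be a disputed triple and put $\rho:=(c_i-b_i)/(b_i-a_i)$. Consider the matrices
$$\begin{array}{c|cc} s&b&b\\ \hline t_1&a&c\\ t_2&c&a\end{array}
\qquad\qquad
\begin{array}{c|ccc} s&b&b&b\\ \hline t_1&c&b&a\\ t_2&a&c&c\\ t_3&b&a&c\end{array}$$
The first is a seed when $\rho=1$. The second is a seed when $\rho^3+\rho^2=1$, with $\mu=(1,\rho^2,\rho)$ and $m$ proportional to $(1,\rho,\rho^2)$. In fact every increasing relation can be encoded by a seed.

**Lemma 5.1 (Seed).** *A player who has an increasing relation has a seed.*

**Proof.** Let the relation of player $i$ consist of the triples $(a^j,b^j,c^j)$, $j\in[1..r]$, with indifference probabilities $\theta=(\theta_1,\dots,\theta_r)$, and of a polynomial $P$ of degree $d$. Let $\mathcal P_k$ be the space of real polynomials in $X_1,\dots,X_r$ of degree at most $k$. The columns of the seed will come from polynomials and its rows from linear functionals.

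*Step 1: rational approximation.* Expanding $P$ around $\theta$ we get
$$P=\sum_{j=1}^r(X_j-\theta_j)B_j,\qquad B_j\in\mathcal P_{d-1},\qquad B_j(\theta)=\frac{\partial P}{\partial X_j}(\theta)>0 .$$
Let $\Phi$ be the space of linear functionals on $\mathcal P_d$ that vanish at $P$. It contains the functional $e$ of evaluation at $\theta$. Call a functional rational if its values on the monomials are rational. Since $P$ has rational coefficients, $\Phi$ has a basis of rational functionals.

For $\varphi\in\Phi$ and $B\in\mathcal P_{d-1}$ consider the numbers
$$\varphi(X_jB)\qquad\text{and}\qquad\varphi((1-X_j)B). \tag{2}$$
At $(\varphi,B)=(e,B_j)$ they equal $\theta_jB_j(\theta)$ and $(1-\theta_j)B_j(\theta)$. So they are positive for all $(\varphi,B)$ near $(e,B_j)$.

Every point of $\mathbb R^k$ is a convex combination of the vertices of an arbitrarily small box with rational vertices. Hence there are a finite set $\mathcal F\subseteq\Phi$ of rational functionals and finite sets $\mathcal B_j\subseteq\mathcal P_{d-1}$ of rational polynomials with two properties. First,
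$$e=\sum_{\varphi\in\mathcal F}\alpha_\varphi\,\varphi,\qquad B_j=\sum_{B\in\mathcal B_j}\beta_{j,B}\,B,$$
where the sums are convex combinations with positive weights. Second, the numbers (2) are positive rationals for all $\varphi\in\mathcal F$, $j\in[1..r]$ and $B\in\mathcal B_j$.

*Step 2: the matrix.* Let $K>0$ be a common denominator of all these numbers, and let $N$ be an integer with $N\ge K\varphi(B)$ for all these $\varphi$ and $B$. For each $\varphi,j,B$ choose a map $\omega_{\varphi,j,B}:\mathbb Z_N\to\Omega$ that takes

- the value $c^j$ exactly $K\varphi(X_jB)$ times,
- the value $a^j$ exactly $K\varphi((1-X_j)B)$ times,
- the value $b^j$ elsewhere.

Put $\Delta_j:=c^j_i-a^j_i$. Then $c^j_i-b^j_i=(1-\theta_j)\Delta_j$ and $a^j_i-b^j_i=-\theta_j\Delta_j$. Since $(1-\theta_j)X_j-\theta_j(1-X_j)=X_j-\theta_j$, we obtain
$$\sum_{k\in\mathbb Z_N}\big(\omega_{\varphi,j,B}(k)_i-b^j_i\big)=K\Delta_j\,\varphi\big((X_j-\theta_j)B\big). \tag{3}$$

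The columns of the seed are all $(j,B,l)$ with $j\in[1..r]$, $B\in\mathcal B_j$ and $l\in\mathbb Z_N$. Let $T:=\mathcal F\times\mathbb Z_N$. In column $(j,B,l)$, row $s$ has the entry $b^j$ and row $(\varphi,k)$ has the entry $\omega_{\varphi,j,B}(k+l)$. These cyclic blocks are the jointly controlled lotteries of Aumann and Maschler [1995].

*Step 3: verification.* For (S1), give column $(j,B,l)$ the weight $\beta_{j,B}/\Delta_j$. By (3) the weighted advantage of row $(\varphi,k)$ over $s$ is
$$K\sum_j\varphi\big((X_j-\theta_j)B_j\big)=K\varphi(P)=0.$$

For (S2), put $m(\varphi,k):=\alpha_\varphi/N$. By (3) the advantage of $m$ over $s$ in column $(j,B,l)$ is
$$\frac{K\Delta_j}{N}\,e\big((X_j-\theta_j)B\big)=0.$$

For (S3), take $j$ such that $(a^j,b^j,c^j)$ is disputed, and any $B\in\mathcal B_j$. The three vectors are affinely independent. So a mixture that yields $b^j$ in a column $(j,B,l)$ uses only rows with the entry $b^j$ there. But every row of $T$ has the entry $c^j$ in column $(j,B,l)$ for some $l$. □

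## 6 From Seeds to Order Dependence

Let $\Omega$ be strict and suppose that some player, say player 1, has a seed. Conditions (S1) and (S3) persist when rows are deleted from $T$. So by Carathéodory's theorem we may assume that the vectors $(t(w)_1)_{w\in C}$, $t\in T$, are affinely independent and that $m$ has support $T$. Strictness and (S3) imply $|T|\ge2$. Number the columns so that $C=[1..N]$.

Let $y$ be the best element of $\Omega$ for player 2. Let $z$ be the best element for player 1 if it differs from $y$, and any element other than $y$ otherwise. One of $y,z$ is the best element for player 1. Denote it by $x^+$ and the other one by $x^-$.

Take a directed graph $\Gamma$ without loops, with arcs numbered $1,\dots,k$, and put $q:=\max(k,N)+4$. We define a game $H(\Gamma)$ over $\Omega$ in which player 1 picks a row, player 2 picks a column, and each other player has one strategy.

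- For each arc $j$ there is a **block** of rows $(j,t)$, $t\in T\cup\{s\}$. There are also **guard rows** $g_\beta$, $\beta\in\mathbb Z_q$.
- There are **seed columns** $w\in C$, **guard columns** $h_\alpha$, $\alpha\in\mathbb Z_q$, and one **vertex column** for each vertex $v$ of $\Gamma$.

The entries are as follows, with indices taken modulo $q$.

| | seed column $w$ | guard column $h_\alpha$ | vertex column $v$ |
|---|---|---|---|
| $(j,t)$ | $t(w)$ | $z$ if $\alpha\in\{j,j+2\}$, else $y$ | see below |
| $g_\beta$ | $z$ if $\beta\in\{w,w+2\}$, else $y$ | $z$ if $\alpha\in\{\beta,\beta+1\}$, else $y$ | $z$ |

The entries of block $j$ in a vertex column $v$ are these:

- if $v$ is the tail of arc $j$, row $(j,s)$ has $x^-$ and the other rows have $x^+$,
- if $v$ is the head of arc $j$, row $(j,s)$ has $x^+$ and the other rows have $x^-$,
- otherwise all rows of the block have $y$.

Call a restriction of $H(\Gamma)$ **standard** if the only missing strategies are vertex columns and rows of the form $(j,s)$. Call a strategy **removable** if it is $(WM\cup PEM)$-dominated by a mixture of other strategies.

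**Lemma 6.1 (Removal).** *In a standard restriction the removable strategies are exactly*

1. *the vertex columns, which are weakly dominated by $h_0$, and*
2. *the rows $(j,s)$ such that the tail of arc $j$ is present and its head is absent, which are weakly dominated by the copy of $m$ in block $j$.*

**Proof.** Since $q\ge5$, the sets $\{\alpha,\alpha+1\}$ and $\{\alpha,\alpha+2\}$, $\alpha\in\mathbb Z_q$, are $2q$ distinct two-element sets. None of them contains another.

*Columns.* A seed or guard column $c$ has $z$ in exactly two guard rows and $y$ in the others. Different such columns have different pairs of rows. So every other column, including every vertex column, has $z$ in some guard row in which $c$ has $y$. As $y$ is the unique best element for player 2, no mixture of other columns very weakly dominates $c$.

Column $h_0$ has $y$ in all block rows, because $1\le j<j+2<q$. It has $y$ in all but two guard rows, and $z$ in those two. So it weakly dominates every vertex column.

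*Rows.* Divide the rows into groups, namely the blocks and the single guard rows. Each row has $z$ in exactly two guard columns and $y$ in the others, and rows from different groups have different pairs of columns. So for any two rows from different groups there is a guard column in which the first has $x^+$ and the second has $x^-$. As $x^+$ is the unique best element for player 1, a mixture that very weakly dominates a row is supported in the group of that row. In particular no guard row is removable.

Suppose now that a row of block $j$ is very weakly dominated by a mixture $m'$ of other rows of this block. By (S1) the row and $m'$ give player 1 the same payoff in every seed column.

*Case 1.* The row is $(j,t)$ with $t\in T$.

Replace $s$ by $m$ in $m'$. This expresses the vector $(t(w)_1)_{w\in C}$ as a convex combination of the vectors of $T$ in which $t$ has weight $m'(s)m(t)<1$. That contradicts affine independence.

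*Case 2.* The row is $(j,s)$.

Affine independence gives $m'=m$. By (S3), $(j,s)$ is not payoff equivalent to $m$. For player 1 the mixture $m$ is better than $(j,s)$ in the column of the tail of arc $j$, worse in the column of its head, and equally good in all other columns. So it weakly dominates $(j,s)$ iff the tail is present and the head is absent. □

For a set $F$ of arcs, let $H_F$ arise from $H(\Gamma)$ by deleting all vertex columns and the rows $(j,s)$ with $j\in F$.

**Lemma 6.2 (Normal Forms).** *The normal forms of $H(\Gamma)$ are exactly the games $H_F$ such that $F$ contains no directed cycle. Each of them can be reached by $\Rightarrow_{WM}$ steps alone.*

**Proof.** By the Removal Lemma 6.1 all reachable restrictions are standard, and a standard restriction admits no step iff it has no vertex columns. So every normal form is some $H_F$.

If $(j,s)$ is removed, then the head of arc $j$ is removed at a strictly earlier step than its tail. Hence $F$ contains no directed cycle.

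Conversely, given such an $F$, order the vertices so that the head of each arc of $F$ precedes its tail. Remove the vertex columns in this order. Directly after removing $v$, remove the rows $(j,s)$ for the arcs $j\in F$ with head $v$. These are $\Rightarrow_{WM}$ steps, and they lead to $H_F$. □

We can now state the main result.

**Theorem 6.3 (Characterization).** *For a strict domain $\Omega$ the following are equivalent.*

*(i) $\Omega$ is order independent.*

*(ii) No player has an increasing relation.*

*(iii) Every player has a separating derivation.*

*If they fail, then some game over $\Omega$ reduces by $\Rightarrow_{WM}$ steps to two $\Rightarrow_{WM\cup PEM}$-normal forms of different sizes.*

**Proof.** By the Separation Lemma 2.4, (ii) implies (iii). By the Sufficiency Theorem 4.3, (iii) implies (i).

If (ii) fails, the Seed Lemma 5.1 provides a seed. Let $\Gamma$ consist of a single arc. By the Normal Forms Lemma 6.2 both $H_\emptyset$ and $H_{\{1\}}$ are normal forms of $H(\Gamma)$, reachable by $\Rightarrow_{WM}$ steps. They have different numbers of rows, so (i) fails. □

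**Theorem 6.4 (Hardness).** *Fix a strict domain $\Omega$ that is not order independent. Given a game over $\Omega$, as a table of names of elements of $\Omega$, and an integer $\ell$, it is NP-hard to decide whether the game has a normal form with at most $\ell$ strategies.*

**Proof.** Fix one seed. Then $H(\Gamma)$ is computable from $\Gamma$ in polynomial time, and $H_F$ has $|F|$ fewer strategies than $H_\emptyset$. By the Normal Forms Lemma 6.2, a smallest normal form corresponds to a largest acyclic set of arcs. This reduces the feedback arc set problem, which is NP-complete by Karp [1972], to our problem. □

## 7 Specific Domains

**Corollary 7.1 (Three Outcomes).** *A strict domain of three non-collinear vectors is order independent iff the indifference probability of every player is transcendental.*

**Proof.** Each player has exactly one triple, and it is disputed. If its indifference probability is transcendental, there is no increasing relation. If it is algebraic, then it is a simple root of its minimal polynomial $P$. So $P$ or $-P$ gives an increasing relation. □

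**Corollary 7.2 (Algebraic Payoffs).** *A strict domain with algebraic, in particular rational, coordinates is order independent iff it is collinear.*

**Proof.** A collinear domain has no disputed triple. In any other such domain, a single disputed triple gives an increasing relation, as in the previous proof. □

So for rational payoffs, the mixed weak elimination theorem of Apt [2004] cannot be extended to any further strict domain. In particular, this settles the case of risk neutral players who receive rational amounts of money. A change in the attitude towards risk, however small, can reverse the conclusion.

**Corollary 7.3 (Constant Absolute Risk Aversion).** *Take a strict domain of rational monetary payoffs, and let player $i$ value an amount $x$ at $(1-e^{-r_ix})/r_i$. If every $e^{r_i}$ is transcendental, for instance if every $r_i$ is a non-zero rational, then the resulting domain is order independent.*

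**Proof.** The utilities are strictly increasing, so the resulting domain is strict. Fix $i$ and put $\xi:=e^{-r_i}$. By the Extension Lemma 2.1 there is a derivation with $D(\xi)=-\xi$. For rational $x$ we then have $D(\xi^x)=-x\xi^x=\psi(\xi^x)$, where $\psi(y):=-y\log y/\log\xi$.

The indifference probability $\theta$ for the amounts $a<b<c$ satisfies $\xi^b=(1-\theta)\xi^a+\theta\xi^c$. By (1)
$$(\xi^c-\xi^a)D(\theta)=\psi(\xi^b)-(1-\theta)\psi(\xi^a)-\theta\psi(\xi^c).$$
Since $-y\log y$ is strictly concave, the right-hand side has the sign of $\log\xi$. So does $\xi^c-\xi^a$. Hence $D(\theta)>0$, and $D$ is separating for player $i$. □

## 8 Generic Utilities

Let $L\subseteq\mathbb Q^d$ be a finite non-empty set of outcomes. A **game form** over $L$ is a map $g:S_1\times\dots\times S_n\to L$. A profile $u=(u_1,\dots,u_n)$ of linear functions on $\mathbb R^d$ turns it into the game $g[u]$ with payoffs $u_i\circ g$.

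Call $u$ **generic** if its $nd$ coefficients are algebraically independent over $\mathbb Q$. Almost all profiles are generic. For generic $u$ the map $u:L\to\mathbb R^n$ is injective and the domain $u(L)$ is strict.

**Theorem 8.1 (Generic Dichotomy).**

*(i) If $L$ is affinely independent or collinear, then $g[u]$ is order independent for every game form $g$ over $L$ and every generic $u$.*

*(ii) Otherwise there are a game form $g$ over $L$ and a non-empty open set of profiles $u$ for which $g[u]$ satisfies TDI and has two non-equivalent normal forms.*

The affinely independent case of (i) is that of unconstrained utilities, mentioned in Section 1.2. The new content is (ii). It applies, for example, to three alternatives together with one fair coin toss between two of them. It also applies to the four bundles of two additively valued objects.

**Proof.** (i) If $L$ is collinear, then $u(L)$ has no disputed triples.

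Let $L$ be affinely independent and fix $i$. There are a linear function $f$ and a constant $\kappa$ with $f(x)=\kappa-u_i(x)^2$ for all $x\in L$. By the Extension Lemma 2.1 some derivation $D$ maps the coefficients of $u_i$ to those of $f$. As $L$ is rational, $D(u_i(x))=\kappa-u_i(x)^2$ on $L$. By (1) and strict concavity, $D$ is separating for player $i$.

(ii) We first find a generic $u$ for which player 1 has no separating derivation.

Let $u$ be generic, write $v:=u_1$, and suppose that $D$ is separating for player 1. If $a,b,c\in L$ are not collinear, then neither are their images under $u$. Indeed, $u_1(b-a)u_2(c-a)-u_1(c-a)u_2(b-a)$ is a non-zero rational polynomial in the coefficients of $u$.

Since $L$ is rational, $f(x):=D(v(x))$ is the restriction to $L$ of a linear function. By (1), for all $a,b,c\in L$ with $v(a)<v(b)<v(c)$ and indifference probability $\theta$,
$$f(b)\ge(1-\theta)f(a)+\theta f(c),\quad\text{strictly if } a,b,c \text{ are not collinear.} \tag{4}$$
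Adding an affine function of $v$ to $f$ preserves (4) and keeps $f$ affine. So we may assume that $f$ vanishes at any two prescribed points of $L$. We now exhibit a non-empty open set of functions $v$ for which (4) is impossible.

*Case 1.* $L$ contains three collinear points $a,b,c$, with $b$ between $a$ and $c$.

Take $x\in L$ off their line. The open set of all $v$ with $v(a)<v(b)<v(x)<v(c)$ is non-empty. For such $v$ assume $f(a)=f(c)=0$, so that $f(b)=0$. Then (4) for $(a,x,c)$ gives $f(x)>0$, and (4) for $(a,b,x)$ gives $f(b)>0$. This is a contradiction.

*Case 2.* No three points of $L$ are collinear.

Take a minimal affinely dependent subset of $L$. Its affine dependence is unique up to scaling and can be written as
$$\sum_{x\in A}\alpha_x\,x=\sum_{x\in B}\beta_x\,x .$$
Here $A$ and $B$ partition the subset, $|B|\ge2$, and both sides are convex combinations with positive weights. A function on $A\cup B$ extends to an affine function iff its $\alpha$-average equals its $\beta$-average. So some affine function vanishes on $A$, has no zero on $B$, and takes both signs on $B$.

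Let $v$ be close to the linear part of this function. Then there are $a,c\in B$ such that the open interval $(v(a),v(c))$ contains $v(A)$ and no point of $v(B)$. Assume $f(a)=f(c)=0$. By (4), $f>0$ on $A$. For any other $x\in B$, applying (4) to $(x,a,c)$ or $(a,c,x)$ gives $f(x)\le0$. So the two averages of the affine function $f$ differ, a contradiction.

In both cases we can pick a generic $u$ with $u_1$ in the open set just described. The Characterization Theorem 6.3 yields a game over $u(L)$ with two non-equivalent normal forms. It equals $g[u]$ for some game form $g$ over $L$.

Let $U$ be the set of all profiles $u'$ such that $g[u']$ satisfies TDI and has two non-equivalent normal forms. This set is first-order definable over the ordered field of reals with rational constants. By Tarski [1951] it is determined by the signs of finitely many non-zero rational polynomials. None of them vanishes at $u$, so $U$ contains a neighbourhood of $u$. □

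We close with a game form in which the failure occurs for almost all utilities. There is a set $A$ of three alternatives. Player 1 names some $x\in A$. Without seeing $x$, player 2 either accepts or vetoes. She then learns $x$ and names an alternative $h(x)$. Finally a fair coin is tossed.

- On heads the result is $x$ if she accepted, and a fair draw from the other two alternatives if she vetoed.
- On tails the result is $h(x)$.

So a strategy of player 2 is a decision to accept or veto, together with a map $h:A\to A$. Only finitely many lotteries occur. Hence TDI holds for all utilities outside finitely many hyperplanes, and for these utilities the result of Marx and Swinkels on pure weak dominance applies.

**Theorem 8.2 (Veto).** *Let $u_1,u_2:A\to\mathbb R$ be injective. The above game is order independent iff $u_2$ is an affine function of $u_1$.*

**Proof.** If $u_2$ is an affine function of $u_1$, then the payoff vectors form a strict collinear domain, which is order independent.

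Suppose it is not. Then the three points $(u_1(x),u_2(x))$ are not collinear. Normalize each $u_i$ so that it sums to $0$ over $A$. Twice the payoff of player $i$ is then
$$u_i(x)+u_i(h(x))\ \text{ after acceptance},\qquad -\tfrac12u_i(x)+u_i(h(x))\ \text{ after a veto}.$$
Let $h^*$ always name the favourite alternative of player 2. Each strategy with $h\ne h^*$ is weakly dominated by the one with the same decision and $h^*$.

Remove all these strategies. This leaves a $3\times2$ game. Neither column is removable, since $u_2$ takes both signs. No row is weakly dominated, since a gain in one column entails a loss in the other. No row is payoff equivalent to a mixture of the other two, by non-collinearity. So this game is a normal form.

For a second order, name the alternatives so that $u_1(a)<u_1(b)<u_1(c)$. Remove the same strategies, except the one that accepts and has $h(a)=h(c)=c$ and $h(b)=a$. Take the mixture of $a$ and $c$ whose expected $u_1$-value is $u_1(b)$. It ties with $b$ in the two columns with $h^*$ and is better in the third. So $b$ can be removed, and we reach a normal form with at most two rows. □

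If in this proof $u_2(a)$ and $u_2(c)$ are positive, then after $b$ one can remove the third column, the veto and $a$, in this order. So on an open set of utilities one order solves the game, while another stops at a $3\times2$ game.

## 9 Conclusions

We determined the strict domains on which weak dominance by mixed strategies, combined with payoff equivalence, is order independent up to renaming. Figure 1 lists the results. For dominance by pure strategies, the answer in every row would be "always".

| Strict domain | Order independent | Proved in Section |
|---|---|---|
| arbitrary | iff there is no increasing relation | 6 |
| three non-collinear vectors | iff all indifference probabilities are transcendental | 7 |
| algebraic payoffs | iff collinear | 7 |
| rational money, constant absolute risk aversion $r_i$ with every $e^{r_i}$ transcendental | always | 7 |
| generic linear utilities on $L\subseteq\mathbb Q^d$ | iff $L$ is affinely independent or collinear | 8 |

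*Figure 1: Order independence of $\Rightarrow_{WM\cup PEM}$ on strict domains*

The Very Weak Elimination Theorem 3.1 limits the effect that the order can have under TDI. Any two normal forms can be reduced further, by very weak dominance, to equivalent games. In particular, two orders that both leave a single joint strategy yield the same payoff vector. So the order can decide whether a game is solved, as in Section 8, but it cannot change the payoffs of the solution.

Our characterization concerns domains, and an individual game over an order dependent domain may still be order independent. Also, the seeds of Section 5 can be large. It would be interesting to know how the size of the smallest order dependent game over three payoff vectors grows with the degree and the height of an algebraic indifference probability.
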